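\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tend}{t_{end}}

\title{\bf Uniformization Below the Maximal Rate\\ for Markov Jump Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniformization places the jump times of a Markov jump process inside a Poisson grid whose rate is at least the largest exit rate. The symmetrized Metropolis-Hastings sampler of Zhang and Rao pays for this grid at every iteration, because it needs a grid with the same law under two parameter values. We ask how sparse such a grid can be. For every stationary irreducible process, we determine the least possible Poisson rate up to a factor depending only on the number of states. For a reversible process it is governed by the geometric means $\sqrt{A_{ij}A_{ji}}$ of opposite rates, and can be an arbitrarily small fraction of the largest exit rate. For the immigration-death model with $N$ states it is asymptotic to $2\sqrt{\alpha\beta N}$, where uniformization uses about $\beta N$. If the grid need not be Poisson, a simple scheme comes within a factor two of the least possible expected size. All our grids are driven by a filter, and all allow exact forward-filtering backward-sampling on the original state space.
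\end{abstract}

\section{Introduction}

Many exact samplers for a Markov jump process (MJP) enlarge the set of jump times to a random grid, and then treat the states on that grid as a hidden Markov model \citep{RT13}. \citet{ZR} showed how to update the parameters in the same pass. They give the grid the same law under the current parameter $\theta$ and the proposal $\vartheta$, so that its probability cancels from the Metropolis-Hastings (MH) ratio. Their tool is uniformization \citep{Jensen}, and their grid is a Poisson process whose rate exceeds every exit rate under both parameters. An iteration costs time proportional to the size of the grid. A single fast state therefore sets the cost, however rarely it is visited.

We ask whether this is necessary. How slow can a Poisson process be and still contain all the jump times of a given MJP? How small can a grid be if its law only has to be symmetric in $\theta$ and $\vartheta$?

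A two-state process with rates $\alpha\gg\beta$ suggests that there is room. Its jumps come in pairs of width about $1/\alpha$, and these pairs occur at rate about $\beta$. A Poisson process of rate $\Omega$ contains such pairs at rate about $\Omega^2/\alpha$. One may then hope for $\Omega\approx\sqrt{\alpha\beta}$, whereas uniformization takes $\Omega\ge\alpha$.

Our main result, Theorem~\ref{thm:main}, shows that counting patterns in this way gives the right answer for every stationary irreducible MJP, up to a factor that depends on the number of states but not on the rates. Theorem~\ref{thm:two} gives a simpler bound with the absolute constant $2/\sqrt3$. Theorem~\ref{thm:imm} finds the asymptotically exact rate for the immigration model of \citet{ZR}. For the second question we give a symmetrized sampler whose grid has, on average, as many points as one path under $\theta$ and one under $\vartheta$ together (Proposition~\ref{prop:size}).

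\section{Markov jump processes and their grids}

Let $S(\cdot)$ be an MJP on $N\ge2$ states, with irreducible rate matrix $A$, initial distribution $\pi_0$, stationary distribution $\pi$ and set of jump times $T$. Write $a$ for the column vector of exit rates $a_s=-A_{ss}$, and $J=A+\diag a$ for the off-diagonal part of $A$. Thus $J\one=a$. Measures are row vectors, functions are column vectors, and inequalities and suprema are entrywise. The spectral radius is denoted by $\rho(\cdot)$.

\begin{definition}
A \emph{grid} for $S(\cdot)$ is a locally finite random set $W\supseteq T$, defined jointly with $S(\cdot)$. We write $\Omega^*(A)$ for the infimum of all $\Omega$ such that the stationary MJP on $[0,\infty)$ has a grid whose marginal law is that of a rate-$\Omega$ Poisson process.
\end{definition}

Uniformization gives $\Omega^*\le\max_s a_s$. It also makes the sequence of states independent of $W$. The definition does not ask for this, and we will see that the sampler does not need it.

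The pattern count of the introduction is made precise by
\[
\sigma(A)=\sup_{k\ge1}\ \sup_{t_1,\dots,t_k\ge0}\left(\pi e^{t_1A}J\,e^{t_2A}J\cdots e^{t_kA}J\one\right)^{1/k}.
\]

\begin{proposition}\label{prop:lower}
We have $\Omega^*(A)\ge\sigma(A)\ge\rho(J)$. If $A$ is reversible, then $\sigma(A)=\rho(J)$, and
\[
\max_{i\ne j}\sqrt{A_{ij}A_{ji}}\le\sigma(A)\le(N-1)\max_{i\ne j}\sqrt{A_{ij}A_{ji}}.
\]
\end{proposition}
\begin{proof}
The expression in parentheses is the $k$th factorial moment density of $T$ at the times $t_1,t_1+t_2,\dots$. If $T\subseteq W$ and $W$ is Poisson with rate $\Omega$, this density is at most $\Omega^k$ almost everywhere, and hence everywhere by continuity. Setting all $t_i=0$ and letting $k\to\infty$ gives $\sigma\ge\rho(J)$.

If $A$ is reversible, $J$ is self-adjoint on $L^2(\pi)$ and so has norm $\rho(J)$. Each $e^{tA}$ is a contraction, which gives $\sigma\le\rho(J)$. Finally, $J$ is similar to the symmetric matrix with zero diagonal and off-diagonal entries $\sqrt{A_{ij}A_{ji}}$.
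\end{proof}

\section{Grids driven by a filter}

We let the rate of virtual jumps depend on the past of the grid. A \emph{rule} is a bounded measurable assignment of a vector $r_t\in[0,\infty)^N$ to each time $t$ and each history $W\cap[0,t)$. Given the path, we generate virtual times $U$ from left to right with hazard $r_t(S(t))$, and set $W=T\cup U$. The law of the path is untouched. Uniformization is the rule $r_t=\Omega-a$.

On $[0,\tend]$, the grid $W=\{w_1<\dots<w_n\}$ and the states $s_0,\dots,s_n$ on it have joint density
\begin{equation}\label{eq:joint}
\pi_0(s_0)\prod_{i=1}^n(J+\diag r_{w_i})_{s_{i-1}s_i}\
\exp\left(-\int_0^{\tend}\big[a_{S(t)}+r_t(S(t))\big]\,dt\right).
\end{equation}
Once $W$ is fixed, $r_t$ is a known function of time. The states then form an inhomogeneous Markov chain, to which forward-filtering backward-sampling (FFBS) applies.

\begin{lemma}\label{lem:filter}
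Fix a rule. The conditional law $\mu_t$ of $S(t)$ given $W\cap[0,t]$ is the unique solution in probability vectors of $\mu_0=\pi_0$ and
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot\mu_t(s)&=\mu_t(s)\big(\lambda_t-a_s-r_t(s)\big)&&\text{between grid points},\\
\mu_w&=\mu_{w-}(J+\diag r_w)/\lambda_w&&\text{for }w\in W,
\end{aligned}
\end{equation}
where $\lambda_t=\mu_{t-}(a+r_t)$. The grid has density $\prod_{w\in W}\lambda_w\exp(-\int_0^{\tend}\lambda_t\,dt)$. In particular, if $\lambda_t$ does not depend on $W$, the grid is Poisson with intensity $\lambda_t$.
\end{lemma}
\begin{proof}
Let $\tilde\mu_t(s)$ be the sum of \eqref{eq:joint}, with $t$ in place of $\tend$, over state sequences ending in $s$. It solves the linear equations obtained from \eqref{eq:filter} by omitting the term $\lambda_t$ and the divisor $\lambda_w$. Normalizing $\tilde\mu_t$ gives a solution of \eqref{eq:filter}. Conversely, for any solution $\mu_t$, the vector $\mu_t\prod_{w\le t}\lambda_w\exp(-\int_0^t\lambda)$ solves the same linear equations, and so equals $\tilde\mu_t$. Its total mass is the density of the grid.
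\end{proof}

We call $\mu_t$ the \emph{filter}. It involves the grid only, and no observations. To obtain a Poisson grid we choose $r_t$ as a function of $\mu_{t-}$ so that $\lambda_t=\Omega$. The difficulty is to keep $r_t$ nonnegative along every possible $W$. The simplest choice already goes below the maximal rate.

\begin{theorem}\label{thm:two}
Let $\Lambda^2=\max_i\sum_jJ_{ij}a_j$. For any $\pi_0$ and any $\Omega\ge\max(\pi_0a,\,2\Lambda/\sqrt3)$, the rule $r_t(s)=\Omega-\mu_{t-}a$ gives a rate-$\Omega$ Poisson grid. In particular $\Omega^*(A)\le2\Lambda/\sqrt3$.
\end{theorem}
\begin{proof}
This choice gives $\lambda_t=\Omega$, so it suffices to show that $m=\mu_ta$ never exceeds $\Omega$. This holds at time $0$. Between grid points $\dot m=-\operatorname{Var}_{\mu_t}(a)\le0$. At a grid point $w$, the value $m$ is replaced by
\[
\frac{\mu_{w-}Ja+(\Omega-m)m}{\Omega}\le\frac{\Lambda^2+\Omega^2/4}{\Omega}\le\Omega .
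\]
For the last claim, stationarity gives $(\pi J)(s)=\pi(s)a_s$, so that $(\pi a)^2\le\pi Ja\le\Lambda^2$.
\end{proof}

\section{A symmetrized algorithm on a sparse grid}

Now let $A$, and possibly $\pi_0$, depend on a parameter $\theta$ with prior density $P(\theta)$. Let $q$ be a proposal density. As in \citet{ZR}, the observations $X$ have a likelihood that factors over time intervals. Suppose that for each ordered pair $(\theta,\vartheta)$ we have a rule $r^{\theta,\vartheta}$ for the MJP with parameter $\theta$. Call the family \emph{symmetric} if the pairs $(\theta,\vartheta)$ and $(\vartheta,\theta)$ give the same $\lambda_t$ for every $W$.

\medskip
\noindent\textbf{Algorithm 1.} Given the current parameter $\theta$ and path $S(\cdot)$:
\begin{enumerate}
\item Draw $\vartheta\sim q(\cdot|\theta)$.
\item Generate $U$ with the rule $r^{\theta,\vartheta}$, set $W=T\cup U$, and forget the states.
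\item Run a forward pass on \eqref{eq:joint} for each ordering of the pair. Exchange $\theta$ and $\vartheta$ with probability
\[
1\wedge\frac{P(X|W,\vartheta,\theta)P(\vartheta)q(\theta|\vartheta)}{P(X|W,\theta,\vartheta)P(\theta)q(\vartheta|\theta)}.
\]
\item Draw the states by a backward pass under the resulting pair. Return the first parameter of the pair and the path.
\end{enumerate}

\begin{proposition}
For a symmetric family of rules, Algorithm 1 leaves the posterior of $(\theta,S(\cdot))$ invariant.
\end{proposition}
\begin{proof}
We follow \citet{ZR}. Start from the posterior. After step 2, the triple $(\theta,\vartheta,W)$ has density proportional to
$P(\theta)q(\vartheta|\theta)P(W|\theta,\vartheta)P(X|W,\theta,\vartheta)$.
By Lemma~\ref{lem:filter} the third factor is symmetric. Step 3 is therefore an MH step for this density, and step 4 restores the states from their conditional law.
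\end{proof}

Poisson rules with a common rate form a symmetric family. A smaller grid results from running two filters $\mu^\theta,\mu^\vartheta$ on the same $W$, each supplying the virtual rate of the other:
\[
r^{\theta,\vartheta}_t(s)=m^\vartheta_t:=\mu^\vartheta_{t-}a(\vartheta),\qquad
r^{\vartheta,\theta}_t(s)=m^\theta_t:=\mu^\theta_{t-}a(\theta).
\]
We call this the \emph{sum rule}. It is symmetric, with $\lambda_t=m^\theta_t+m^\vartheta_t$. Compared with the rate $\max_sa_s(\theta)+\max_sa_s(\vartheta)$ recommended by \citet{ZR}, each maximum has become a conditional mean.

Everything here is explicit. If $w$ is the last point of $W\cup\{0\}$ before $t$, and $w'$ is the next grid point, then
\[
\mu^\theta_{t-}(s)\propto\mu^\theta_w(s)e^{-a_s(\theta)(t-w)},\qquad
\mu^\theta_{w'}\propto\mu^\theta_{w'-}\big(J(\theta)+m^\vartheta_{w'}I\big),
\]
and likewise for $\vartheta$. Moreover $\exp(-\int_w^tm^\vartheta)=\sum_s\mu^\vartheta_w(s)e^{-a_s(\vartheta)(t-w)}$. To find $w'$, we draw $s\sim\mu_w^\vartheta$ and wait an exponential time with rate $a_s(\vartheta)$, stopping early if the path jumps first. As with uniformization, each grid point costs a bounded number of vector-matrix products with the sparsity of $A$.

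\begin{proposition}\label{prop:size}
Fix $\theta,\vartheta$, and take expectations before conditioning on $X$. The sum rule gives $\mathbb E|W|=\mathbb E_\theta|T|+\mathbb E_\vartheta|T|$. Any grid with the same law under $\theta$ and $\vartheta$ has at least half this expected size.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:filter}, $\mathbb E_\theta\int m^\theta_t\,dt=\mathbb E_\theta\int a_{S(t)}(\theta)\,dt=\mathbb E_\theta|T|$, and likewise for $\vartheta$. Both $m^\theta$ and $m^\vartheta$ are functions of $W$, whose law is the same under the two parameters. Hence $\mathbb E|W|=\mathbb E\int\lambda_t\,dt$ is the stated sum. Any common grid law has mean size at least $\max(\mathbb E_\theta|T|,\mathbb E_\vartheta|T|)$.
\end{proof}

The law of this grid is tailored to one pair of parameters. A Poisson grid serves at once all parameters for which its rate is large enough.

\section{Related work}

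The auxiliary grid is due to \citet{RT13}, and the exchange move to \citet{ZR}. State-dependent virtual rates appear in \citet{RT12}, \citet{MN} and \citet{PK}. They can give small grids, but the law of these grids generally depends on the parameter, so that the cancellation is lost. Adaptive uniformization \citep{vMS} maximizes the exit rate over the states reachable in a given number of steps. This gives no saving from a stationary start.

Lemma~\ref{lem:filter} is standard point process filtering \citep{Bremaud}. It is also classical that a point process with conditional intensity at most $\Omega$ embeds in a rate-$\Omega$ Poisson process; see \citet{RS} for comparisons of this kind. Applied to $T$ itself, this criterion gives nothing beyond uniformization even with two states, since a long gap followed by a jump reveals that the process is in the fast state. Our virtual times are chosen to conceal such information.

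The closest result we know is that of \citet{Broman}. He studies the least dominating Poisson rate for the arrivals of a two-state Markov modulated Poisson process, and shows that it equals the larger arrival rate. Those arrivals leave the state unchanged, so they can repeat at the maximal rate. A jump leaves the fast state, and this is why the answer for jump times is different.

Bounds of the form $\sigma^k$ on moment densities are the continuous analogue of the spread condition in the theory of thresholds \citep{FKNP}. Building on work of Chen Li, \citet{FW} show that a spread random set is dominated by a product measure after independent thinning, as Talagrand had conjectured. Their bound is dimension-free, but thinning discards a fixed fraction of the points, and a grid must contain all of them. Moment bounds alone cannot achieve this. One independent uniform point in each unit interval has all moment densities at most $1$, yet no homogeneous Poisson process contains it.

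Three ingredients of Section~\ref{sec:main} have familiar relatives. The update \eqref{eq:loan} is a triangular oblique reflection \citep{HR}. The layers resemble the time-scale hierarchies of \citet{FrW}. Bounding the mass of every subset by a concave function of its weight is in the spirit of \citet{LS}.

\section{Examples}

\subsection{Two states, and a cycle}

For the two-state process with rates $\alpha$ and $\beta$ we have $\rho(J)=\Lambda=\sqrt{\alpha\beta}$. Proposition~\ref{prop:lower} and Theorem~\ref{thm:two} give
\[
\sqrt{\alpha\beta}\le\Omega^*\le1.155\sqrt{\alpha\beta}.
\]
Next take a directed three-cycle with rates $1,1,\gamma$, where $\gamma\ge1$. Here $\Lambda^2=\gamma$ and $\sigma^2\ge\pi J^2\one=(2+\gamma)/(2+1/\gamma)\ge\gamma/3$. So $\Omega^*$ has order $\gamma^{1/2}$, while $\rho(J)=\gamma^{1/3}$. Without reversibility, $\rho(J)$ cannot replace $\sigma$.

\subsection{The immigration model with finite capacity}

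Consider the states $0,\dots,N-1$, with $A_{i,i+1}=\alpha$ and $A_{i,i-1}=i\beta$. Uniformization needs a rate of at least $(N-1)\beta$. In stationarity the process jumps at mean rate at most $2\alpha$, so the expected size of the grid under the sum rule is bounded in $N$. The best Poisson grid lies between these extremes.

\begin{theorem}\label{thm:imm}
For fixed $\alpha,\beta>0$, we have $\Omega^*=2\sqrt{\alpha\beta N}+O(N^{1/4})$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Write $\omega=2\sqrt{\alpha\beta N}$. The symmetrized form of $J$ has entry $\sqrt{\alpha\beta i}$ between $i-1$ and $i$. Testing it on the indicator of the last $\ell=\lceil\sqrt N\rceil$ states gives
\[
\Omega^*\ge\rho(J)\ge2(1-1/\ell)\sqrt{\alpha\beta(N-\ell)}=\omega-O(1).
\]

For the upper bound let $k=N^{1/4}$ and $x=\sqrt{\beta N/\alpha}$. Let $i_0$ be the least integer for which $\Omega=\alpha+(i_0-\frac12)\beta$ satisfies
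\begin{equation}\label{eq:Om}
(1-1/k)\Omega\ge\omega+2\alpha(k+1).
\end{equation}
Then $\Omega=\omega+O(N^{1/4})$. For large $N$ we have $x\ge2$ and $1\le i_0<N-1$, and $a_i<\Omega$ exactly when $i<i_0$. Define
\[
Y_i=i-i_0+\tfrac12\quad(i<i_0),\qquad Y_i=kx^{i-i_0}\quad(i\ge i_0),\qquad b=(\Omega-a)^+ .
\]
Then $b=\beta Y^-$ and $(a-\Omega)^+\le\beta Y^+/k$. A probability vector $\mu$ with $\mu Y\le0$ therefore has $\mu b>0$ and
\[
c(\mu):=\frac{\Omega-\mu a}{\mu b}=1-\frac{\mu(a-\Omega)^+}{\mu b}\in[1-1/k,\,1].
\]
The rule $r_t=c(\mu_{t-})b$ gives $\lambda_t=\Omega$. It remains to show that $\mu_tY\le0$ for all $t$.

Between grid points, $\frac{d}{dt}\mu Y=\sum_i\mu(i)(\Omega-a_i-cb_i)Y_i$, and every term is nonpositive. At a grid point it suffices, by \eqref{eq:filter}, to check that $(JY)_i+cb_iY_i\le\omega Y_i$ for all $i$. For $i\ge i_0$ we have $b_i=0$ and $(JY)_i\le(N\beta/x+\alpha x)Y_i=\omega Y_i$. For $i<i_0$ we have $Y_i\le-\frac12$, so \eqref{eq:Om} gives
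\[
(JY)_i+cb_iY_i=(AY)_i+(a_i+cb_i)Y_i\le\alpha(k+1)+(1-1/k)\Omega Y_i\le\omega Y_i .
\]

Finally we check time $0$. For $i\ge i_0$, successive terms $\pi(i)Y_i$ have ratio $\omega/(2(i+1)\beta)\le\frac12$, so $\pi Y^+\le2k$. State $0$ alone gives $\pi Y^-\ge e^{-\alpha/\beta}(i_0-\frac12)$, which has order $\sqrt N$. Hence $\pi Y\le0$ for large $N$.
\end{proof}

\section{The least Poisson rate}\label{sec:main}

We now show that the lower bound of Proposition~\ref{prop:lower} always has the right order.

\begin{theorem}\label{thm:main}
For each $N$ there is a finite constant $C_N$ such that every irreducible rate matrix $A$ on $N$ states satisfies
\[
\sigma(A)\le\Omega^*(A)\le C_N\,\sigma(A).
\]
Every rate $\Omega\ge C_N\sigma(A)$ is attained by a rule with $0\le r_t\le\Omega$. For reversible $A$, the rate $\Omega^*(A)$ is within a factor $NC_N$ of $\max_{i\ne j}\sqrt{A_{ij}A_{ji}}$.
\end{theorem}

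The idea is as follows. By \eqref{eq:filter}, a grid point forces the filter to put mass at least $(\mu J)(s)/\Omega$ on each state $s$. We arrange the states in layers. A state that lacks the required mass borrows it from earlier layers, at the places where the process would go on to enter them. Such a loan does not change the forecast of where the process enters those layers. Lemma~\ref{lem:layer} uses this to control one layer. Lemma~\ref{lem:induct} chooses the layers so that these bounds combine, with constants that do not depend on the rates.

A \emph{layering} is an ordered partition $L_0,L_1,\dots$ of the states. For $s\in L_k$ with $k\ge1$, let $\eta_s$ be the law of the first state of $L_0\cup\dots\cup L_{k-1}$ visited by the MJP started at $s$. Put $\xi_s=\delta_s-\eta_s$. For a row vector $\mu$, set $f=\mu J/\Omega$. Working from the last layer back to $L_1$, define the loans $p_s$ and the updated vector $\nu$ by
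\begin{equation}\label{eq:loan}
p_s=\Big(f_s+\sum_{j\notin L_0}p_j\eta_j(s)-\mu(s)\Big)^+,\qquad \nu=\mu+\sum_{s\notin L_0}p_s\xi_s .
\end{equation}
Only states $j$ in layers after that of $s$ contribute to $p_s$. Every state has $\nu(s)\le\max(f_s,\mu(s))$. For $s\notin L_0$ we also have $\nu(s)\ge f_s$, with equality if $p_s>0$.

Given a locally finite $W\subset(0,\infty)$, let $\mu_t$ evolve by
\begin{equation}\label{eq:dyn}
\dot\mu=\mu A-\Omega(\nu-\mu)\ \text{ between points of $W$},\qquad \mu\mapsto\nu\ \text{ at points of $W$}.
\end{equation}
The map $\mu\mapsto\nu$ is globally Lipschitz, so the solution exists and is unique. Its total mass is conserved.

Suppose that $\mu_t$ stays a positive probability vector, and that $\nu\ge f$ holds on $L_0$ as well. Evaluating the right side at $\mu_{t-}$, set
\begin{equation}\label{eq:rule}
r_t(s)=\Omega\,\frac{\nu(s)-f_s}{\mu(s)}\in[0,\Omega].
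\end{equation}
Then $\mu(a+r)=\mu a+\Omega-\mu J\one=\Omega$, and \eqref{eq:dyn} is exactly \eqref{eq:filter}. By Lemma~\ref{lem:filter} the grid is Poisson with rate $\Omega$. Our task is to find a layering for which the two suppositions hold along every $W$. We use only the following features of \eqref{eq:dyn}.

\begin{definition}
Fix a layering and a row vector $d\ge0$. A \emph{$d$-trajectory} on $[0,\tau]$ is a right-continuous function $\mu_t$ with finitely many jumps, continuously differentiable between them, such that
\begin{enumerate}
\item[(i)] $\mu_t\ge0$ outside $L_0$;
\item[(ii)] between jumps, $\dot\mu=\mu A-\sum_{s\notin L_0}q_s(t)\xi_s$ with all $q_s(t)\ge0$;
\item[(iii)] each jump has the form $\sum_{s\notin L_0}p_s\xi_s$, where $p_s\ne0$ only if $\mu(s)\le d_s$ after the jump.
\end{enumerate}
\end{definition}

Fix a layer $L$, and let $F'$ be the union of the later layers. For $i\in L$, let $H(j,i)$ be the probability that $i$ is the first state outside $F'$ visited from $j$. Thus $H(j,i)=\delta_{ji}$ for $j\notin F'$. Define
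\[
e_i=\sum_{j\in F'}\mu(j)H(j,i),\qquad y_i=(\mu H)_i=\mu(i)+e_i .
\]
So $e_i\ge0$ is the mass on its way to $i$ from later layers. For a set $E$ we write $y(E)=\sum_{i\in E}y_i$, and similarly for other vectors.

\begin{lemma}\label{lem:layer}
Let $z$ be a positive row vector with $zA\le0$ on $L$ and $zA=0$ on $F'$. Put $Z=z(L)$ and $c(x)=\frac32x-x^2/(2Z)$. Consider a $d$-trajectory on $[0,\tau]$, and suppose that
\begin{enumerate}
\item[(a)] $e_i\le z_i^2/(2Z)$ for all $i\in L$ and $t\le\tau$;
\item[(b)] $\mu_t\le z/2$ on all earlier layers for $t<\tau$;
\item[(c)] either $L=L_0$, or $d<z/2$ on $L$.
\end{enumerate}
Then $\Psi=\max_{E\subseteq L}\,[y(E)-c(z(E))]$ is nonincreasing on $[0,\tau]$.
\end{lemma}
\begin{proof}
Let $E$ attain the maximum at some time, and put $\gamma=c'(z(E))\ge\frac12$. Comparing $E$ with $E\setminus\{i\}$ and with $E\cup\{j\}$ gives
\[
y_i\ge\gamma z_i+z_i^2/(2Z)\quad(i\in E),\qquad y_j\le\gamma z_j\quad(j\in L\setminus E).
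\]
Hence $\mu\ge\gamma z$ on $E$, by (a), and $\mu\le\gamma z$ on $L\setminus E$. Before time $\tau$ we also have $\mu\le\gamma z$ on earlier layers, by (b).

Let $\varphi=H\one_E$, so that $y(E)=\mu\varphi$. This function takes values in $[0,1]$. It equals $1$ on $E$ and $0$ outside $E\cup F'$. Therefore $A\varphi\le0$ on $E$ and $A\varphi\ge0$ outside $E\cup F'$, while $A\varphi=0$ on $F'$. These signs give
\[
\mu A\varphi\le\gamma\,zA\varphi\le0,
\]
where the last step uses the assumptions on $zA$.

Next, $\xi_s\varphi=\one\{s\in E\}$ for every $s\notin L_0$. For $s\in F'$ this is the strong Markov property. For other $s$ it holds because $\varphi$ vanishes on the layers before $L$.

By (ii), $y(E)$ thus has nonpositive derivative whenever $E$ is a maximizer. So $\Psi$ does not increase between jumps. At a jump, let $E$ be a maximizer after the jump. If $L\ne L_0$, each $i\in E$ has $\mu(i)\ge z_i/2>d_i$, so $p_i=0$ by (iii). If $L=L_0$, there is no $p_i$ with $i\in E$. In both cases the jump leaves $y(E)$ unchanged, and $\Psi$ does not increase.
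\end{proof}

To choose the layers we need some facts about killed processes. For a nonempty proper subset $F$ of the states, put
\[
P^F_t=e^{tA_{FF}},\qquad G=\int_0^\infty P^F_t\,dt,\qquad M^F=\sup_{t\ge0}P^F_t .
\]
Let $o\in F$ maximize $G_{oo}$, and set $g_j=G_{oj}/G_{oo}$ and $h_j=G_{jo}/G_{oo}$ for $j\in F$. Products such as $dM^F$ and $dh$ are sums over $F$.

\begin{lemma}\label{lem:green}
Let $v\ge0$ satisfy $vA=0$ on $F$. For all $i,j\in F$ we have $g_j\le1$, $h_j\le1$, and
\[
v_jh_j\le v_o,\qquad v_og_j\le v_j,\qquad M^F_{ij}h_j\le h_i,\qquad h_ig_j\le4|F|\,M^F_{ij}.
\]
\end{lemma}
\begin{proof}
The ratio $G_{il}/G_{ll}$ is the probability of reaching $l$ from $i$ before leaving $F$. This gives $g_j,h_j\le1$ and, by the strong Markov property,
\begin{equation}\label{eq:3G}
G_{il}G_{lj}\le G_{ll}G_{ij}\le G_{oo}G_{ij}.
\end{equation}
On $F$ we have $v=v_{F^c}A_{F^cF}\,G$, a nonnegative combination of rows of $G$. So the first two inequalities follow from \eqref{eq:3G}. The third follows from $P^F_tG\le G$.

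For the fourth, \eqref{eq:3G} gives $\int_0^\infty tP^F_t(i,j)\,dt=(G^2)_{ij}\le|F|G_{oo}G_{ij}$. Times beyond $2|F|G_{oo}$ therefore contribute at most half of $G_{ij}$, and so $G_{ij}\le4|F|G_{oo}M^F_{ij}$. Finally $h_ig_j\le G_{ij}/G_{oo}$, again by \eqref{eq:3G}.
\end{proof}

\begin{lemma}\label{lem:induct}
For each $n\ge0$ there is a constant $K_n\ge1$, depending only on $n$, such that every proper subset $F$ with $|F|\le n$ has an ordered partition with the following property. Take any layering that ends with this partition, any $d$-trajectory on $[0,\tau]$, and any positive row vector $v$ with $vA=0$ on $F$. If $\mu_0\le v$ on $F$, and $\mu_t\le v$ outside $F$ for $t<\tau$, then
\[
\mu_t\le K_n\,(v+dM^F)\quad\text{on $F$, for all }t\le\tau .
\]
\end{lemma}
\begin{proof}
We use induction on $n$, with $K_0=1$. Let $F$ be nonempty, and write $K=K_{n-1}$.

\emph{The partition.} Define $\kappa_0=1$ and $\kappa_{l+1}=\kappa_l^3/(16n^2K)$. Since $g_oh_o=1$, one of the $n$ intervals $[\kappa_{l+1},\kappa_l)$, $0\le l<n$, contains none of the numbers $g_jh_j$. Call it $[\kappa',\kappa)$, and put
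\[
L=\{j\in F:g_jh_j\ge\kappa\},\qquad F'=F\setminus L .
\]
Then $o\in L$. We have $g_j,h_j\ge\kappa$ on $L$, and $g_jh_j<\kappa'$ on $F'$. Our partition consists of $L$, followed by the partition of $F'$ given by the induction hypothesis.

\emph{A comparison vector.} Extend $g$ by zero outside $F$, and set
\[
B=2(v_o+dh)/\kappa',\qquad z=2v+Bg .
\]
On $F$ we have $gA=-\delta_o/G_{oo}$. So $zA\le0$ on $L$ and $zA=0$ on $F'$. For $i\in L$, Lemma~\ref{lem:green} gives $v_i+d_i\le(v_o+dh)/\kappa\le\kappa^2B/32$. Consequently
\begin{equation}\label{eq:z}
\kappa B\le z_i\le2B,\qquad d_i<z_i/2,\qquad \frac{z_i^2}{2z(L)}\ge\frac{\kappa^2B}{4n}\qquad(i\in L).
\end{equation}

\emph{The later layers.} Let $\tau'\le\tau$ be the largest time such that $\mu_t\le2z$ on $L$ for all $t<\tau'$. The induction hypothesis applies to $F'$ on $[0,\tau']$, with $2z$ in place of $v$. Since $M^{F'}\le M^F$, it gives
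\begin{equation}\label{eq:later}
\mu_t\le K(4v+2Bg+dM^F)
\end{equation}
on $F'$, for all $t\le\tau'$. By Lemma~\ref{lem:green}, each $j\in F'$ then satisfies
\[
\mu_t(j)h_j\le K(4v_o+2B\kappa'+dh)\le4KB\kappa'.
\]
For $i\in L$, the strong Markov property gives $h_j\ge H(j,i)h_i\ge\kappa H(j,i)$. Hence
\[
e_i\le4nKB\kappa'/\kappa=\kappa^2B/(4n)\qquad\text{for }t\le\tau'.
\]

\emph{The layer $L$.} The last bound and \eqref{eq:z} verify conditions (a) and (c) of Lemma~\ref{lem:layer} on $[0,\tau']$. Condition (b) holds because $z/2=v$ outside $F$. At time $0$ we have $y_i\le v_i+e_i\le z_i$. Since $c(x)\ge x$ on $[0,Z]$, it follows that $\Psi\le0$ at time $0$, and thus on $[0,\tau']$. Therefore
\[
\mu_t(i)\le y_i\le c(z_i)\le\tfrac32z_i\qquad(i\in L,\ t\le\tau').
\]
By right-continuity this forces $\tau'=\tau$.

So \eqref{eq:later} holds on all of $F$, for all $t\le\tau$. By Lemma~\ref{lem:green}, $Bg\le(2/\kappa')(v+4n\,dM^F)$. We may take $K_n=K(4+16n/\kappa_n)$.
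\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Proposition~\ref{prop:lower}, we only need to construct the rule.

\emph{An envelope for the filter.} Let $M=\sup_{t\ge0}e^{tA}$. Then $M\ge I$ and $M\ge\one\pi$. Also $M_{il}M_{lj}\le M_{ij}$, so $M^2\le NM$. The matrix $JM$ has positive entries. Let $u$ be its left Perron probability vector, with $uJM=\varrho u$. Then
\[
\pi\le uM=uJM^2/\varrho\le Nu .
\]
Expand $\pi(JM)^kJ\one$ into $N^{2k+2}$ products of entries. Each is at most $\sigma^{k+1}$, by the definitions of $M$ and $\sigma$. Letting $k\to\infty$ gives $\varrho\le N^2\sigma$.

\emph{The layering.} Put $K=K_{N-1}$, and now define $\kappa_0=1/N$ and $\kappa_{l+1}=\kappa_l^3/(8NK)$. Since $\max_s\pi(s)\ge1/N$, one of the intervals $[\kappa_{l+1},\kappa_l)$, $0\le l<N$, contains no $\pi(s)$. Let $\kappa$ be its right endpoint. Let $L_0=\{s:\pi(s)\ge\kappa\}$, and let $F$ be its complement, so that $\pi(F)\le\kappa^3/(8K)$. The layering consists of $L_0$, followed by the partition of $F$ from Lemma~\ref{lem:induct}. Set
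\[
\epsilon=\frac{\kappa^2}{8K},\qquad R=\frac{2KN}{\kappa},\qquad C_N=\frac{32K^2N^3}{\kappa_N^3},\qquad d=\frac{2R}{\Omega}\,uJ .
\]
If $\Omega\ge C_N\sigma$, then $\Omega\ge2R\varrho/\epsilon$, and so $d\le dM\le\epsilon u$.

\emph{Bounds along any grid.} Fix $W$, and start \eqref{eq:dyn} from a positive probability vector with
\begin{equation}\label{eq:start}
\mu_0\le(1+\kappa^2/4)\pi .
\end{equation}
This allows $\mu_0=\pi$. Suppose that
\begin{equation}\label{eq:boot}
0\le\mu_t\le2Ru\qquad\text{for all }t<\tau .
\end{equation}
Then $0\le f\le d$ at these times and at $\tau-$, so $\mu_t$ is a $d$-trajectory on $[0,\tau]$. The vector $v=\pi/\kappa$ is at least $1$ on $L_0$, and so dominates $\mu_t$ there for $t<\tau$. It also dominates $\mu_0$, since $\kappa\le\frac12$. Lemma~\ref{lem:induct} gives, for $t\le\tau$,
\[
\mu_t\le K(\pi/\kappa+\epsilon u)\le Ru\ \text{ on $F$},\qquad \mu_t(F)\le\kappa^2/4 .
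\]

Now apply Lemma~\ref{lem:layer} to $L_0$, with $z=\pi/\pi(L_0)$. Here $Z=1$ and $c(x)=x+x(1-x)/2$. Condition (a) holds because $e_i\le\mu_t(F)\le z_i^2/2$. At time $0$, every nonempty proper subset $E$ of $L_0$ satisfies
\[
y(E)\le\mu_0(E)+\mu_0(F)\le z(E)+\kappa^2/2\le c(z(E)).
\]
Also $y(L_0)=1=c(1)$ at all times. So $\Psi\le0$ on $[0,\tau]$. Taking $E=L_0\setminus\{i\}$ gives $y_i\ge1-c(1-z_i)=z_i/2+z_i^2/2$, and therefore
\begin{equation}\label{eq:base}
\mu_t(i)\ge\kappa/2\qquad(i\in L_0,\ t\le\tau).
\end{equation}
In particular $\mu_\tau$ is a probability vector, and $\mu_\tau\le\pi/\kappa\le Ru$ on $L_0$.

Strict positivity is also preserved up to time $\tau$. Between grid points, $\nu\le\mu+f$ gives $\dot\mu(s)\ge-a_s\mu(s)$. At a grid point, $\nu(s)\ge f_s>0$ on $F$ by irreducibility, and \eqref{eq:base} covers $L_0$.

We have shown that \eqref{eq:boot} implies $0<\mu_\tau\le Ru$. By right-continuity, \eqref{eq:boot} then holds beyond $\tau$. It is vacuous for $\tau=0$, so it holds for every $\tau$, and so do its consequences.

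\emph{Conclusion.} These bounds are valid for every $W$. Applying \eqref{eq:base} to $W\cup\{t\}$ shows that the vector $\nu$ computed from $\mu_{t-}$ satisfies
\[
\nu(i)\ge\kappa/2\ge\epsilon\ge d_i\ge f_i\qquad(i\in L_0).
\]
Both suppositions preceding \eqref{eq:rule} therefore hold, and that rule gives a rate-$\Omega$ Poisson grid.
\end{proof}

Some condition at time $0$ is unavoidable, since a homogeneous Poisson grid must have rate at least $\pi_0a$. For a positive $\pi_0$, such as the uniform one used by \citet{ZR}, the extra cost does not grow with $\tend$.

\begin{corollary}
Let $\pi_0$ be positive. There are finite $t_0$ and $\Omega_0$, depending on $A$ and $\pi_0$, such that the MJP has a Poisson grid with rate $\Omega_0$ on $[0,t_0]$ and rate $C_N\sigma(A)$ afterwards. No Poisson grid has an eventually constant rate smaller than $\sigma(A)$.
\end{corollary}
\begin{proof}
Choose $t_0$ so that $\pi_0e^{t_0A}$ satisfies \eqref{eq:start}. On $[0,t_0]$, put $\mu_t=\pi_0e^{tA}$ and $r_t(s)=\Omega_0-(\mu_tJ)(s)/\mu_t(s)$, with $\Omega_0$ large enough that $r_t\ge0$. These solve \eqref{eq:filter} with $\lambda_t=\Omega_0$. After $t_0$, use \eqref{eq:rule}. For the lower bound, let $t_1\to\infty$ in the proof of Proposition~\ref{prop:lower}.
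\end{proof}

\section{Conclusion}

A grid that is symmetric in two parameters, or even Poisson, need not run at the largest exit rate. The least Poisson rate is determined by the moment densities of the jump times, up to a factor depending on the number of states. The least expected size of a symmetric grid is determined by the mean numbers of jumps, up to a factor two.

Two questions remain open. First, our constant is very large: the proof gives only $\log\log C_N=O(N^2)$. We do not know whether $C_N$ can be bounded independently of $N$, even for reversible processes. For computation, the sum rule and the rules of Theorems~\ref{thm:two} and~\ref{thm:imm} are the relevant ones. Second, our results concern exactness and the cost of an iteration, and we have proved nothing about mixing. A sparser grid may reveal more about the current path, and it would be useful to know which grid gives the most effective samples per unit of work.

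\end{document}
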